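# Optimal Pure Exploration of Matchings, Paths and Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration when the arms are the edges of a graph $(V,E)$ and the goal is the best bipartite matching, path or 0/1 flow. For matchings and paths, Chen, Lin, King, Lyu and Chen proved an upper bound of $\tilde O(|V|^2\mathbf H)$ samples, where $\mathbf H$ is the sum of inverse squared gaps. Later guarantees, including those based on Gaussian width, have the same worst case. We show that the optimal bound in the fixed budget setting is $\tilde\Theta(|V|\mathbf H)$, and that it is attained without knowing the gaps. The same algorithm finds an optimum with smallest gap $\Delta$ from $\tilde O(|V|^2/\Delta^2)$ samples, which is also optimal. The analysis rests on a new structural fact: a network has few solutions that are all nearly tied while each is the well-separated optimum of some weight vector. We also prove that the fixed confidence setting requires $|V|^{1+c}\mathbf H$ samples for a constant $c>0$. Finding the best matching is therefore polynomially cheaper than certifying it.

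## 1 Introduction

In combinatorial pure exploration (CPE), a learner samples noisy arms one at a time in order to find the feasible set of arms with the largest total mean. Chen et al. [1] introduced the problem, with worker assignment and network routing as motivating tasks. They proved an upper bound of $\tilde O(\mathrm{width}^2\,\mathbf H)$ in both the fixed confidence and the fixed budget setting, and a fixed confidence lower bound of order $\mathbf H$. Matroids have width at most two. For matchings and paths the width can be as large as $|V|$, which leaves a gap of $|V|^2$.

Subsequent algorithms [2, 3, 4, 5] improve on [1] for many instances. Their guarantees pay for estimating all nearly optimal solutions at once. A graph can have exponentially many such solutions, so each of these guarantees is still $\Omega(|V|^2\mathbf H)$ on some instances (Example 3).

**Our results.** We give a fixed budget algorithm for every class of 0/1 network flows. For unit noise, and apart from $\tilde O(1)$ pulls per arm, it needs a budget of

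$$\tilde O\big(\min\{|V|\,\mathbf H,\ |V|^2/\Delta_{\min}^2\}\big),$$

where $\Delta_{\min}$ is the difference between the best and second best values (Theorem 1). Both terms are optimal in the worst case up to logarithmic factors (Theorem 2).

A complete bipartite graph has $\Theta(|V|^2)$ arms. In terms of the smallest gap, the assignment problem is thus as easy as finding the best *single arm* among its edges, up to logarithms. This holds even though two assignments may differ in $|V|$ noisy edges.

We then show that no fixed confidence algorithm achieves either term: a further factor $|V|^c$ is necessary (Theorem 3). The two settings received equivalent bounds in [1], but their true complexities are polynomially different.

Our algorithm does not try to prove that the competing solutions are worse. It discards a solution once no plausible reward vector makes that solution a well-separated optimum. The main work is to show, using graph separators, that few solutions survive this test. The results concern samples only, and the algorithm does not run in polynomial time.

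## 2 Problem Formulation

Let $(V,E)$ be a directed graph without loops or parallel arcs. Its $n\ge2$ arcs are the arms. Put $L=\log_2(2n)$. A *network class* is a decision class

$$\mathcal M=\{x\in\{0,1\}^E:\ \text{the net outflow of }x\text{ at each }v\in V\text{ is }b(v)\}$$

for some $b\in\mathbb Z^V$, with $|\mathcal M|\ge 2$. We identify sets with incidence vectors and write $g(x)=\sum_e g_ex_e$.

Arm $e$ has independent $R$-sub-Gaussian rewards with unknown mean $w_e$. We assume that $w$ has a unique maximizer $M_*\in\mathcal M$. For any vector $g$ with unique maximizer $x$, the gap of arm $e$ is

$$\Delta_e(g)=g(x)-\max\{g(y):y\in\mathcal M,\ y_e\ne x_e\},$$

with $\max\emptyset=-\infty$. Write $\Delta_{\min}=\Delta_{(1)}\le\dots\le\Delta_{(n)}$ for the sorted gaps and $\mathbf H=\sum_e\Delta_e^{-2}$, as in [1]. When the argument is omitted, it is $w$.

In the *fixed budget* setting, the learner makes at most $T$ pulls and then outputs a member of $\mathcal M$. In the *fixed confidence* setting, the learner chooses when to stop. It is *$\delta$-correct* if it errs with probability at most $\delta$ on every instance. The letter $C$ denotes an absolute constant that may change from line to line.

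## 3 Algorithm, Clusters and Sample Complexity

**Hardness.** Both of our upper bounds follow from a bound in terms of

$$\mathbf G(g)=\max_{i,j\in[n]}\frac{\min\{ij,\ |V|^2\}}{\Delta_{(i)}(g)\,\Delta_{(j)}(g)} .$$

Since $\min\{ij,|V|^2\}\le|V|\sqrt{ij}$ and $i\Delta_{(i)}^{-2}\le\mathbf H$, we have

$$\Delta_{\min}^{-2}\ \le\ \mathbf G\ \le\ \min\{|V|\mathbf H,\ |V|^2\Delta_{\min}^{-2}\}.\tag{1}$$

**Allocation.** For $S\subseteq\mathcal M$ and a positive probability vector $\lambda$ on $E$, let

$$\Gamma(S,\lambda)=\mathbb E\max_{x\in S}\sum_e \frac{x_e\xi_e}{\sqrt{\lambda_e}},\qquad \Gamma(S)=\inf_\lambda\Gamma(S,\lambda),$$

where the $\xi_e$ are independent standard Gaussians. We allocate samples by minimizing this Gaussian width, following [5].

**Algorithm.** Witness Elimination converts its budget into the largest hardness $h$ that it can afford. It keeps a solution only if the solution has a *witness*: a reward vector of hardness at most $h$ that makes it optimal and fits the latest data. Below, $C_0$ is a sufficiently large absolute constant.

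> **Algorithm 1: Witness Elimination.** Input: $T$, $\delta$, $R$.
>
> 1. Set $t^\star=\lceil2L\rceil$, $B=\lfloor T/t^\star\rfloor-n$, $h=B/\big(C_0R^2L^{11}\ln(2t^\star/\delta)\big)$, $\varepsilon_t=2^{t^\star-t-1}h^{-1/2}$ and $S_0=\mathcal M$.
> 2. For $t=1,\dots,t^\star$, as long as $|S_{t-1}|\ge2$:
>    - Choose $\lambda$ with $\Gamma(S_{t-1},\lambda)\le2\Gamma(S_{t-1})$.
>    - Pull each arm $e$ exactly $\lceil B\lambda_e\rceil$ times. Let $\bar w_t$ be the empirical means of this phase.
>    - Let $S_t$ consist of the $x\in S_{t-1}$ for which some $g\in\mathbb R^E$ satisfies:
>      (a) $x$ is the unique maximizer of $g$ over all of $\mathcal M$;
>      (b) $\mathbf G(g)\le h$;
>      (c) $|\langle g-\bar w_t,\,y-y'\rangle|\le\varepsilon_t/2$ for all $y,y'\in S_{t-1}$.
> 3. Output a survivor, or any member of $\mathcal M$ if none is left.

### 3.1 Sample complexity

**Clusters.** Call $S\subseteq\mathcal M$ an *$\varepsilon$-cluster with witnesses $(g_x)_{x\in S}$* if each $x\in S$ is the unique maximizer of $g_x$ over $\mathcal M$ and

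$$g_x(x)-g_x(y)\le\varepsilon\qquad\text{for all }x,y\in S.$$

The survivors of phase $t$ form an $\varepsilon_t$-cluster. A single vector can have exponentially many $\varepsilon$-optimal solutions, but clusters in networks are small. If every witness has smallest gap at least $\Delta$, then Lemma 3 gives

$$\ln|S|\le CL^3(1+\varepsilon/\Delta).$$

A version of this bound at every scale controls $\Gamma(S)$ and yields our main result.

**Theorem 1.** *Let $\mathcal M$ be any network class and let $\delta\in(0,1)$. If*

$$T\ \ge\ C\big(nL+R^2\,\mathbf G\,L^{12}\ln(n/\delta)\big),$$

*then Algorithm 1 makes at most $T$ pulls and outputs $M_*$ with probability at least $1-\delta$. In particular, $\mathbf G$ may be replaced by $|V|\mathbf H$ or by $|V|^2/\Delta_{\min}^2$.*

### 3.2 Examples of decision classes

**Example 1 (Matchings).** The perfect matchings of a bipartite graph form a network class when all edges are directed from left to right. To obtain all matchings, delete isolated vertices and add a hub, with an arc to every left vertex and an arc from every right vertex. Give the new arcs reward zero and set $b=0$.

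The gap of the new arc at $v$ is at least the smallest gap of an edge at $v$. Hence $\mathbf H$ at most triples and $\Delta_{\min}$ is unchanged.

**Example 2 (Paths).** The $s$–$t$ paths of a directed acyclic graph are its unit flows from $s$ to $t$. They can also be encoded as perfect bipartite matchings. Replace each internal vertex $u$ by an edge $u_{\rm out}u_{\rm in}$ of mean zero, and each arc $(u,v)$ by the edge $u_{\rm out}v_{\rm in}$.

**Example 3 (Comparison with earlier bounds).** Connect $s$ to $t$ by $m$ diamonds in series, each consisting of two paths of two arcs. Give these arcs mean zero, and add an arc $(s,t)$ of mean $\Delta\le1$. Then $|V|$, the width and $\ln|\mathcal M|$ are all $\Theta(m)$, and $\mathbf H=\Theta(m/\Delta^2)$.

The noise can be maximized in each diamond separately, so $\Gamma(\mathcal M)^2=\Theta(m^3)$. The guarantees of [1, 2, 3, 4, 5] are all $\Omega(m^3/\Delta^2)$, whereas Theorem 1 gives $\tilde O(m^2/\Delta^2)$. Example 2 transfers this comparison to matchings.

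## 4 Lower Bound

Theorem 1 cannot be improved in terms of $(|V|,\mathbf H)$ or $(|V|,\Delta_{\min})$, apart from logarithms. The proof uses the two-disjoint-sets instance of [3].

**Theorem 2.** *Consider the perfect matchings of a balanced complete bipartite graph with $|V|\ge4$ and unit-variance Gaussian arms. For every $\Delta>0$ there are two instances, with $\Delta_{\min}=\Delta$ and the same $\mathbf H$, such that any fixed budget algorithm with error at most $\delta<1/4$ on both has*

$$T\ \ge\ \tfrac14\max\{|V|\mathbf H,\ |V|^2/\Delta^2\}\,\ln\tfrac1{4\delta}.$$

*The same holds for paths in a directed acyclic graph with $|V|$ vertices.*

## 5 Fixed Confidence Setting

A fixed budget algorithm may fail on instances that are too hard for its budget, and condition (b) exploits this. A $\delta$-correct algorithm must rule such instances out before it stops. This obligation has a polynomial price.

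**Theorem 3.** *There are a constant $c>0$ and arbitrarily large directed acyclic graphs with the following property. For every $\delta\le1/10$ and every $\delta$-correct algorithm for their $s$–$t$ paths, there are unit-variance Gaussian instances, with $\mathbf H$ as large as desired, on which the number of pulls satisfies*

$$\mathbb E[T]\ \ge\ |V|^{c}\max\{|V|\mathbf H,\ |V|^2/\Delta_{\min}^2\}.$$

*The same holds for perfect matchings in complete bipartite graphs.*

On these very instances, Algorithm 1 finds $M_*$ with polynomially fewer samples.

## 6 Related Work

The bound of [1] was refined by Gabillon et al. [2] and by Cao and Krishnamurthy [4]. Chen et al. [3] matched the change-of-measure lower bound up to a factor of roughly $\ln|\mathcal M|$, and showed that this factor is needed for certain set systems. Katz-Samuels et al. [5] replaced the union bound by a Gaussian width. They proved that the width is necessary for the empirical maximizer under a fixed design. Our phases and allocation follow [5, 6], and the new ingredient is the witness test. Maiti et al. [7] study when adaptivity beats the Gaussian width for approximate identification in linear bandits.

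For single arms, the two settings differ by a logarithmic factor [8]. Balagopalan et al. [9] show that fixed budget is never harder than fixed confidence, up to logarithms. Theorems 1 and 3 show that the converse fails polynomially. A gap between finding and verifying was known when many answers are acceptable [10], while here the answer is unique.

Lemma 1 is a region-growing argument in the tradition of Leighton and Rao [11] and Seymour [12], with exponential radii as in Bartal [13]. Lemma 4 is a weighted relative of the feedback arc set bound for Eulerian digraphs in [14]. Counting arguments for isolation appear in [15], where the objects counted are short circuits. One level of the construction for Theorem 3 is a mixture of signed dyadic drifts. Nguyen [16] uses such mixtures for nested expectations and credits precedents to Dewasurendra. We show that the resulting loss multiplies across levels.

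## 7 Conclusion

For bipartite matchings and paths, the optimal factor in front of $\mathbf H$ is $\tilde\Theta(|V|)$ in the fixed budget setting. In the fixed confidence setting it lies between $|V|^{1+c}$ and $\tilde O(|V|^2)$.

Our optimality is worst-case over instances of a given hardness. We have not optimized the logarithmic factors, and our constant $c$ is very small. Three questions remain open: a polynomial-time algorithm for matchings, an extension to non-bipartite graphs, and the exact fixed confidence exponent.

---

## A Analysis of Witness Elimination (Theorem 1)

**Notations.** Let $r=\lfloor\log_{8/7}n\rfloor+1$, so that $r\le CL$ and $(7/8)^rn<1$. Components are always weakly connected components.

Let $x$ be the unique maximizer of $g$. The *residual graph* $D_x$ is obtained by reversing the arcs of $x$. Give arc $e$ the cost $g_e$ if $x_e=1$, and $-g_e$ otherwise. Flipping $x$ along a directed cycle of $D_x$ produces another member of $\mathcal M$, and the loss in value is the cost of the cycle.

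Thus there are no negative cycles. Adding differences of shortest-path potentials gives costs $c\ge0$ with the same cycle sums. We use two consequences.

- **(F1)** Every directed cycle of $D_x$ through $e$ has cost at least $\Delta_e(g)$.
- **(F2)** If $X$ is a random member of $\mathcal M$, then $z_e=\Pr[X_e\ne x_e]$ is a circulation in $D_x$, and $\langle c,z\rangle=\mathbb E[g(x)-g(X)]$.

For a member $x$ of a cluster, let $N_x(\beta)=|\{e:\Delta_e(g_x)<\beta\}|$.

### A.1 Preparatory Lemmas

The first lemma says that a cheap circulation whose cycles are expensive has a light balanced cut.

**Lemma 1 (Separator Lemma).** *Consider a digraph with at most $n$ arcs, costs $c\ge0$ and a circulation $z\ge0$. Let $U$ be a set of arcs such that every directed cycle meeting $U$ has cost at least $\gamma>0$. Then there is an arc set $F$ with*

$$z(F)\le8L\langle c,z\rangle/\gamma$$

*whose deletion leaves at most $\frac78|U|$ arcs of $U$ in each component.*

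*Proof.* Rescale so that $\gamma=1$, and put $Q=\langle c,z\rangle$. Decomposing $z$ into cycles shows that $z_e\le Q$ for each $e\in U$. If $|U|\le8$, take $F=U$.

Otherwise, subdivide each arc of $U$, splitting its cost equally, and identify $U$ with the set of midpoints. Let $d$ be the directed distance. A closed walk through a midpoint contains a cycle through it. Hence $d(a,a')+d(a',a)\ge1$ for distinct $a,a'\in U$, and so

$$\sum_{a\in U}|\{a'\in U:d(a,a')<\tfrac12\}|\le|U|(|U|+1)/2 .$$

Call $a$ *light* if its term in this sum is at most $\frac34|U|$. At most $\frac23(|U|+1)\le\frac34|U|$ midpoints are not light.

List the light midpoints as $a_1,a_2,\dots$. Draw independent exponential radii $\rho_i$ of rate $\mu=2\ln(2n)$, and let $B_i=\{u:d(a_i,u)\le\rho_i\}$. Say that an arc $(u,v)$ is *cut* if some ball contains $u$ and the first such ball misses $v$.

Conditional on $B_i$ being that first ball, $\rho_i-d(a_i,u)$ is exponential of rate $\mu$. So the arc is cut with probability at most $\mu\,c(u,v)$, and the cut arcs have expected $z$-weight at most $\mu Q$. With probability at least $1/2$, all radii are below $1/2$. Fix an outcome in which this holds and the cut arcs have weight at most $2\mu Q$.

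Let $W=B_1\cup\dots\cup B_j$ be the first such union containing at least $|U|/8$ midpoints. It exists because at least $|U|/4$ midpoints are light. It contains at most $(\frac18+\frac34)|U|$ midpoints. Thus each side of $W$ contains at most $\frac78|U|$ of them.

Every arc leaving $W$ is cut. Since $z$ is a circulation, the arcs entering $W$ have the same total weight as those leaving it. Let $F$ consist of the original arcs of which some part crosses the boundary of $W$. Then $z(F)\le4\mu Q\le8LQ$, and each remaining component lies on one side of $W$. ∎

We also need a standard consequence of Talagrand's generic chaining and majorizing measure theorems [17, Theorems 8.5.5 and 8.6.1]. The diameter term in the usual statement is absorbed, because the diameter of a set is at most $\sqrt{2\pi}$ times its Gaussian width.

**Lemma 2.** *Let $Y\subset\mathbb R^n$ be finite, and let $\zeta$ have independent centered $1$-sub-Gaussian coordinates. For $u\ge1$, with probability at least $1-2e^{-u^2}$,*

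$$\max_{y,y'\in Y}\langle\zeta,y-y'\rangle\le Cu\,\mathbb E\max_{y\in Y}\langle\xi,y\rangle .$$

### A.2 Main Lemmas

We first bound the covering numbers of a cluster. The proof reveals a random member of the cluster along a sequence of separators.

**Lemma 3 (Covering Lemma).** *Let $S$ be an $\varepsilon$-cluster, let $\beta>0$, and put $p=\max_{x\in S}N_x(\beta)$. There is a set $P\subseteq S$ with*

$$\ln|P|\le CL^3(1+\varepsilon/\beta)$$

*such that every member of $S$ is within Hamming distance $rp$ of $P$.*

*Proof.* Let $P$ be a maximal subset of $S$ whose pairwise distances exceed $rp$. It has the covering property, so it remains to bound its size.

Let $X$ be uniform on $P$. We run $r$ rounds, maintaining a set $F$ of *revealed* arcs and a set $A$ of *excused* arcs. Both are initially empty, and both are functions of the values revealed so far. Arcs outside $F\cup A$ are *active*. Each round has four steps, and all choices are made by fixed rules.

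1. Condition on the revealed values. Choose a point $x$ in the conditional support of $X$, and let $z_e$ be the conditional probability that $X_e\ne x_e$.
2. Excuse the at most $p$ arcs with $\Delta_e(g_x)<\beta$.
3. By (F2), $z$ is a circulation in $D_x$. It vanishes on $F$, so its restriction to each component of $D_x-F$ is a circulation. Apply Lemma 1 in each component, with the costs given by $g_x$, with $U$ its active arcs and with $\gamma=\beta$. The hypothesis holds by (F1).
4. Reveal $X$ on the union $F'$ of the resulting separators, and add $F'$ to $F$.

Since $S$ is a cluster, (F2) gives $\langle c,z\rangle\le\varepsilon$. Summing over components, we get $z(F')\le8L\varepsilon/\beta$.

A Bernoulli variable with mean $q$ has entropy at most $q\ln(e/q)\le q\ln n+1/n$. Hence the values revealed in one round have conditional entropy at most $8L^2\varepsilon/\beta+1$.

After $t$ rounds, each component has at most $(7/8)^tn$ active arcs. After $r$ rounds, every arc is therefore revealed or excused, and $|A|\le rp$. Two members of $P$ with the same transcript agree outside $A$, so they are equal. The transcript thus determines $X$, and the chain rule gives $\ln|P|\le r(8L^2\varepsilon/\beta+1)$. ∎

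The next lemma provides a good allocation even in dense graphs.

**Lemma 4 (Allocation Lemma).** *Let $x$ be the unique maximizer of $g$, let $\varepsilon,\gamma>0$, and let $U$ be a nonempty set of arms with $\Delta_e(g)\ge\gamma$. There is a positive probability vector $\lambda$ on $U$ such that every $y\in\mathcal M$ with $g(x)-g(y)\le\varepsilon$ satisfies*

$$\sum_{e\in U}\frac{|x_e-y_e|}{\lambda_e}\le CL^4|V|^2\,\frac\varepsilon\gamma .$$

*Proof.* For a distribution on such $y$, put $z_e=\Pr[y_e\ne x_e]$. The sum $\sum_{e\in U}z_e/\lambda_e$ is convex in $\lambda$ and linear in the distribution. Its infimum over $\lambda$ is $(\sum_{e\in U}\sqrt{z_e})^2$. By the minimax theorem, it suffices to prove for every such distribution that

$$\sum_{e\in U}\sqrt{z_e}\le CL^2|V|\sqrt{\varepsilon/\gamma}.\tag{2}$$

Fix $q>0$, and consider the subgraph formed by the $m$ arcs of $U$ with $z_e\ge q$. Call its components *pieces*. We may apply Lemma 1 in the whole of $D_x$ to the arcs of any one piece. It shows that deleting at most $\kappa=8L\varepsilon/(\gamma q)$ of these arcs splits the piece into pieces with at most $7/8$ as many arcs.

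Set $s=2r\kappa$. In each of $r$ rounds, split every piece that has more than $s$ arcs. There are at most $m/s$ such pieces in a round, so at most $r\kappa m/s=m/2$ arcs are deleted in total. At the end, no piece has more than $s$ arcs.

The original graph has no parallel arcs, so a final piece with $v$ vertices has at most $\min\{s,v^2\}\le v\sqrt s$ arcs. The pieces are vertex-disjoint. Therefore $m/2\le|V|\sqrt s$, that is,

$$m\sqrt q\le CL|V|\sqrt{\varepsilon/\gamma}.$$

Taking $q$ to be the $i$-th largest value of $z$ on $U$ shows that its square root is at most $CL|V|\sqrt{\varepsilon/\gamma}\,/\,i$. Summing over $i$ proves (2). ∎

We now combine the two lemmas by chaining.

**Lemma 5.** *Let $S$ be a nonempty $\varepsilon$-cluster whose witnesses satisfy $\mathbf G(g_x)\le h$. If $1\le\varepsilon\sqrt h\le4n^2$, then $\Gamma(S)\le CL^{11/2}\varepsilon\sqrt h$.*

*Proof.* Rescale the witnesses so that $h=1$. By (1), all their gaps are at least $1$. If $i=N_x(\beta)\ge1$, then $\Delta_{(i)}(g_x)<\beta$. The definition of $\mathbf G$ therefore gives

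$$\min\{N_x(\beta)N_x(\gamma),|V|^2\}\le\beta\gamma\qquad(x\in S,\ \beta,\gamma>0).\tag{3}$$

Let $\bar\gamma$ be the least power of two exceeding $\varepsilon$. We call $1,2,4,\dots,\bar\gamma$ the *scales*. There are $O(L)$ of them. Put $p_\beta=\max_{x\in S}N_x(\beta)$.

**Step (1): Grouping the arms.** For each scale $\gamma$, choose $x_\gamma\in S$ minimizing $N_x(\gamma)$, and let $A_\gamma=\{e:\Delta_e(g_{x_\gamma})<\gamma\}$. Then $A_1=\emptyset$. All members of $S$ agree outside $A_{\bar\gamma}$, because $\bar\gamma>\varepsilon$.

Partition $A_{\bar\gamma}$ into sets $E_\gamma\subseteq A_{2\gamma}\setminus A_\gamma$, indexed by the scales $\gamma\le\varepsilon$. We have $|E_\gamma|\le N_x(2\gamma)$ for every $x\in S$. Applying (3) to an $x$ that attains $p_\beta$ gives

$$\min\{p_\beta|E_\gamma|,\ |V|^2\}\le2\beta\gamma.\tag{4}$$

**Step (2): The allocation.** For each nonempty $E_\gamma$, take two probability vectors: the uniform one on $E_\gamma$, and the one given by Lemma 4 for $x_\gamma$ and $U=E_\gamma$. Let $\lambda$ be the average of these $O(L)$ vectors and the uniform vector on $E$. Write $\|v\|_\lambda^2=\sum_ev_e^2/\lambda_e$.

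Let $x,y\in S$ have Hamming distance at most $2rp_\beta$. Both are $\varepsilon$-optimal for $g_{x_\gamma}$, so Lemma 4 applies to each of them. By the triangle inequality, $\varepsilon/\gamma\ge1$ and (4),

$$\sum_{e\in E_\gamma}\frac{|x_e-y_e|}{\lambda_e}\le CL\min\Big\{rp_\beta|E_\gamma|,\ L^4|V|^2\frac\varepsilon\gamma\Big\}\le CL^5\,\frac\varepsilon\gamma\,\beta\gamma .$$

Summing over $\gamma$ yields

$$\|x-y\|_\lambda^2\le CL^6\varepsilon\beta.\tag{5}$$

**Step (3): Chaining.** For each scale $\beta$, let $P_\beta$ be the set from Lemma 3, and let $\pi_\beta(x)$ be a point of $P_\beta$ nearest to $x$. Since $p_1=0$, we have $\pi_1(x)=x$. Fix $x_0\in S$ and write

$$x-x_0=\big(\pi_{\bar\gamma}(x)-x_0\big)+\sum_{\beta<\bar\gamma}\big(\pi_\beta(x)-\pi_{2\beta}(x)\big).$$

The term for a scale $\beta<\bar\gamma$ joins points at Hamming distance at most $2rp_{2\beta}$. The first term, which we assign to the scale $\bar\gamma$, joins points at distance at most $|A_{\bar\gamma}|\le p_{\bar\gamma}$. By (5), the term for scale $\beta$ has squared norm at most $CL^6\varepsilon\beta$.

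Since $\beta\le2\varepsilon$, this term takes at most $\exp(CL^3\varepsilon/\beta)$ values as $x$ varies. The expected maximum of $N$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln N}$. Hence each of the $O(L)$ terms contributes at most $CL^{9/2}\varepsilon$ to $\Gamma(S,\lambda)$. ∎

### A.3 Proof of Theorem 1

Each phase makes at most $B+n$ pulls, so the total is at most $T$. The hypothesis on $T$ ensures that $\mathbf G(w)\le h$.

Let $t\ge1$, and let $x,y\in S_t$ have witnesses $g_x,g_y$. By (c) and then (a),

$$g_x(x-y)\le\bar w_t(x-y)+\varepsilon_t/2\le g_y(x-y)+\varepsilon_t\le\varepsilon_t .$$

So $S_t$ is an $\varepsilon_t$-cluster, whatever the data. For $1\le t<t^\star$ we have $1\le\varepsilon_t\sqrt h\le4n^2$, and Lemma 5 applies. For $S_0$, the uniform allocation gives $\Gamma(S_0)\le n^{3/2}\le\varepsilon_0\sqrt h$. Thus in every phase $t$ that is run,

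$$\Gamma(S_{t-1},\lambda)\le CL^{11/2}\varepsilon_t\sqrt h .$$

Given the past, the variables $\sqrt{B\lambda_e}\,(\bar w_{t,e}-w_e)/R$ are independent, centered and $1$-sub-Gaussian. By Lemma 2, with conditional probability at least $1-\delta/t^\star$,

$$\max_{y,y'\in S_{t-1}}|\langle w-\bar w_t,y-y'\rangle|\le CRL^{11/2}\varepsilon_t\sqrt{\frac{h\ln(2t^\star/\delta)}{B}}=\frac{C\varepsilon_t}{\sqrt{C_0}}\le\frac{\varepsilon_t}2 .$$

With probability at least $1-\delta$, this holds in all phases. Then $w$ is always a witness for $M_*$, so $M_*$ survives.

Finally, $\varepsilon_{t^\star}<h^{-1/2}$, while every witness has smallest gap at least $h^{-1/2}$ by (1). An $\varepsilon_{t^\star}$-cluster with such witnesses has at most one member. Whether the loop ends early or runs to completion, $M_*$ is the only survivor. ∎

## B Proof of Lower Bound (Theorem 2)

Take a Hamiltonian cycle, and let $M$ and $M'$ be its two perfect matchings. In the first instance, the edges of $M$ have mean $a=2\Delta/|V|$ and those of $M'$ have mean zero. The second instance exchanges the two roles. All other edges have a common negative mean, so large in magnitude that $\Delta_{\min}=\Delta$ and $\mathbf H\le2|V|/\Delta^2$.

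Each pull contributes at most $a^2/2$ to the KL divergence between the two instances. By the Bretagnolle–Huber inequality, one of the two error probabilities is at least $\frac14\exp(-2T\Delta^2/|V|^2)$. Hence $T\ge\frac{|V|^2}{2\Delta^2}\ln\frac1{4\delta}$, which implies the claim.

For paths, use two internally disjoint $s$–$t$ paths of $|V|/2$ arcs each. ∎

## C Proof of the Fixed Confidence Lower Bound (Theorem 3)

We construct a random graph whose best path value is hard to estimate, and then ask the learner to compare it with a single arc.

**Notations.** Fix the constants $m=120\cdot128$, $\eta=2^{-m-2}$ and $k=16\eta^{-4}$. Let $\rho_0>0$ be arbitrary, and put $\rho_d=\eta^d\rho_0$.

### C.1 Construction

A *block of level $0$* is a path of two arcs. A *switch of level $d$* consists of two blocks of level $d-1$ in parallel. A *block of level $d$* consists of $k$ switches of level $d$ in series.

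For $|u|\le\rho_d$ we define a distribution $P_d(u)$ on the means of a block of level $d$. Under $P_0(u)$, the two means are $u$ and $0$. For $d\ge1$, put

$$h_j=2^{-j}\rho_{d-1},\qquad p_j=\frac1{2m},\qquad\theta_j=\frac1{h_j}\qquad(1\le j\le m),$$

and $h_0=0$, $p_0=\frac12$, $\theta_0=-\frac1m\sum_{j\ge1}\theta_j$. Then $\sum_{j\ge0}p_j\theta_j=0$ and $|\theta_j|\le1/(4\rho_d)$.

Under $P_d(u)$, each switch independently draws a *type* $j$ with probability $p_j(1+u\theta_j)$, together with a fair sign $s$. Its two blocks are then drawn independently from $P_{d-1}(sh_j)$ and $P_{d-1}(-sh_j)$. The *value* of a block or switch is the largest total mean of a path through it.

### C.2 Main Lemmas

**Lemma 6.** *Under $P_d(u)$, the value of a block has mean $f_d+\alpha_du$ and standard deviation at most $\eta\alpha_d\rho_d$, where $f_d$ and $\alpha_d$ do not depend on $u$ and $\alpha_d\ge(k/4)^d$.*

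*Proof.* For $d=0$, take $f_0=0$ and $\alpha_0=1$. For $d\ge1$, let $\phi_j$ be the expected value of a switch of type $j$. The mean value of the block is affine in $u$, with slope

$$\alpha_d=\frac k{2m}\sum_{j\ge1}\frac{\phi_j-\phi_0}{h_j}.$$

The value of a switch is the maximum of the values of its two blocks. By induction,

$$\phi_j\ge f_{d-1}+\alpha_{d-1}h_j,\qquad \phi_0\le f_{d-1}+2\eta\alpha_{d-1}\rho_{d-1}=f_{d-1}+\tfrac12\alpha_{d-1}h_m .$$

Thus $\alpha_d\ge k\alpha_{d-1}/4$.

The second moment of a switch value about $f_{d-1}$ is at most $2(\eta^2+\frac14)\alpha_{d-1}^2\rho_{d-1}^2\le\alpha_{d-1}^2\rho_{d-1}^2$. So the block value has standard deviation at most

$$\sqrt k\,\alpha_{d-1}\rho_{d-1}\le\frac{4\alpha_d\rho_d}{\eta\sqrt k}=\eta\alpha_d\rho_d.\qquad∎$$

Consider a possibly randomized learner that makes a bounded number of pulls in a block drawn from $P_d(0)$. The *score* $a_i$ of switch $i$ is the posterior mean of $\theta_j$, where $j$ is its type.

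The likelihood of a history factorizes over switches, so the switches stay independent under the posterior. The scores are therefore martingales that start at zero, and each pull changes at most one of them. The likelihood ratio of the history under $P_d(u)$ and $P_d(0)$ is

$$\prod_{i=1}^k(1+ua_i).\tag{6}$$

**Lemma 7.** *Let $\kappa_d=4^m128^{-(d-1)}$. Under $P_d(0)$, the final score $a$ of a switch of level $d$ and the number $\tau$ of pulls inside it satisfy $\mathbb E\,a^2\le\kappa_d\,\mathbb E\,\tau$.*

*Proof.* The other switches can be simulated with private randomness, so we may consider one switch alone.

Let $d=1$. By Pinsker's inequality, $\mathbb E\,a^2$ is at most $2h_m^{-2}$ times the mutual information between the type and the history. All means have magnitude at most $h_1$. Comparing with the all-zero instance bounds this information by $h_1^2\,\mathbb E\tau/2$. This proves the base case.

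Now let $d\ge2$, and let $\mathbb E_0$ and $\Pr_0$ refer to conditioning on type $0$. Let $b_1,\dots,b_{2k}$ be the scores, under this conditioning, of the switches in the two sub-blocks, with signs reversed in the second sub-block. By (6), the likelihood ratio of type $j$ to type $0$ is

$$Z_j=\tfrac12\prod_i(1+h_jb_i)+\tfrac12\prod_i(1-h_jb_i).$$

**Step (1): Separating the scales.** The likelihood ratio of the unconditional law to type $0$ is $D=\sum_{j\ge1}p_j(Z_j+1)$. By Bayes' rule, $a=D^{-1}\sum_{j\ge1}p_j\theta_j(Z_j-1)$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,a^2=\mathbb E_0[Da^2]\le\frac1{2m}\sum_{j=1}^mh_j^{-2}\,\mathbb E_0\frac{(Z_j-1)^2}{Z_j+1}.\tag{7}$$

**Step (2): One scale.** Let $A=(\sum_ib_i)^2+\sum_ib_i^2$, and let $A^*$ be its maximum over time. The $b_i$ are orthogonal martingales, since at most one changes at each step. Doob's inequality and the induction hypothesis give

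$$\mathbb E_0A^*\le8\sum_i\mathbb E_0b_i^2\le8\kappa_{d-1}\mathbb E_0\tau\le16\kappa_{d-1}\mathbb E\tau.\tag{8}$$

Fix $j\ge1$ and write $h=h_j$. Since $|hb_i|\le1/8$, we have

$$\cosh\Big(h\sum_ib_i\Big)\,e^{-h^2\sum_ib_i^2}\le Z_j\le\cosh\Big(h\sum_ib_i\Big).$$

Hence $|Z_j-1|\le h^2A$ whenever $h^2A\le9/4$.

Let $\mathcal E$ be the event $h^2A^*\ge1$. Outside $\mathcal E$, the fraction in (7) is at most $(h^2A^*)^2$. On $\mathcal E$, we bound it by $Z_j+1$.

One pull changes $h\sqrt A$ by less than $1/2$. At the first time that $h^2A\ge1$, we therefore have $h^2A\le9/4$ and $Z_j+1\le5$. Since $Z_j$ is a martingale under $\Pr_0$, optional stopping gives $\mathbb E_0[(Z_j+1)1_{\mathcal E}]\le5\Pr_0[\mathcal E]$ at the final time. Thus

$$\mathbb E_0\frac{(Z_j-1)^2}{Z_j+1}\le5\,\mathbb E_0\min\{1,(h_j^2A^*)^2\}.$$

**Step (3): Summing the scales.** The $h_j$ are dyadic, so $\sum_j\min\{h_j^{-2},h_j^2(A^*)^2\}\le3A^*$. Combining this with (7) and (8),

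$$\mathbb E\,a^2\le\frac{15}{2m}\,\mathbb E_0A^*\le\frac{120}m\,\kappa_{d-1}\mathbb E\tau=\kappa_d\,\mathbb E\tau.\qquad∎$$

### C.3 Proof of Theorem 3

**Step (1): Two hypotheses.** Take a block of level $d$ from $s$ to $t$, and put $\Delta=\alpha_d\rho_d/4$. Add a *bypass* arc $(s,t)$ with mean $f_d+2\Delta$. The graph is acyclic, has no parallel arcs, and satisfies $|V|\le n\le3(2k)^d$.

By Lemma 6 and Chebyshev's inequality, each of the following holds with probability at least $0.99$.

- Under $P_d(0)$, the bypass is optimal and $\Delta_{\min}\ge\Delta$. Call such an instance *good*.
- Under $P_d(\rho_d)$, the bypass is strictly suboptimal.

Every good instance satisfies

$$\max\{|V|\mathbf H,\ |V|^2/\Delta_{\min}^2\}\le n^2/\Delta^2\le144\cdot64^d\rho_d^{-2}.\tag{9}$$

**Step (2): The hypotheses are hard to distinguish.** Run a $\delta$-correct algorithm for at most $T_0=\lfloor1/(50\rho_d^2\kappa_d)\rfloor$ pulls. We have $|\rho_da_i|\le1/4$ and $\mathbb E\,a_i=0$. By (6) and Lemma 7, the KL divergence between the laws of the history under $P_d(0)$ and $P_d(\rho_d)$ is

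$$-\sum_i\mathbb E\ln(1+\rho_da_i)\le\rho_d^2\sum_i\mathbb E\,a_i^2\le\rho_d^2\kappa_dT_0\le\tfrac1{50}.$$

By Pinsker's inequality, their total variation distance is at most $0.1$.

**Step (3): The algorithm cannot stop early.** On any instance where the bypass is strictly suboptimal, the algorithm outputs it within $T_0$ pulls with probability at most $\delta$. This also holds when the optimum is tied, because the probability is continuous in the means and ties can be broken by arbitrarily small perturbations.

This event therefore has probability at most $0.11$ under $P_d(\rho_d)$, and at most $0.21$ under $P_d(0)$. Under $P_d(0)$, the algorithm outputs some other path with probability at most $0.11$. So with probability at least $0.67$, the instance is good and the algorithm has not stopped after $T_0$ pulls. On some good instance, it follows that

$$\mathbb E[T]\ge\frac{T_0+1}2\ge\frac{128^{d-1}}{100\cdot4^m\rho_d^2}.$$

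This exceeds (9) by a factor $\Omega(2^d)$. For any fixed $0<c<1/\log_2(2k)$, that factor is at least $|V|^c$ once $d$ is large. The distributions have finite support and all means are proportional to $\rho_0$, so decreasing $\rho_0$ makes $\mathbf H$ as large as desired.

For matchings, apply the encoding of Example 2, and complete the bipartite graph with edges of a fixed, sufficiently negative mean. The added arms carry no information, and the bound (9) changes only by a constant factor. ∎
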